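# MLOT-SINKHORN REVISITED: A SHORT CONVERGENCE PROOF AND THE SHARP RATE

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Multi-layered optimal transport (MLOT) moves mass through a chain of layers whose intermediate distributions are unknown. The main theorem of the MLOT paper bounds the error of its Sinkhorn-type algorithm by $\mathcal O(r(\gamma)^l)$. Here $\gamma$ is the largest Birkhoff contraction ratio of the kernels and $r(\gamma)=\gamma^2(\gamma+2)/(2-2\gamma^2-\gamma^3)$. **This theorem cannot be proved as stated: it is false for $0<\gamma<\gamma_0\approx0.441$.** We prove it for all other $\gamma$ and supply the correct rate where it fails. Global linear convergence follows in a few lines from one cancellation and one weighted maximum. The argument covers $\gamma<1/\sqrt2$, which includes the whole range where the stated bound tends to zero. A separate linearization gives the optimal rate $\gamma/\sqrt2$. Finally, reordering the updates gives the rate $\gamma^2$, and hence the stated bound, for every $\gamma<1$.

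## 1 INTRODUCTION

Entropic optimal transport is usually computed by Sinkhorn's algorithm, whose linear convergence follows from the contraction of positive matrices in the Hilbert metric [3, 5]. The MLOT paper [1] extends the algorithm to $K$ layers. It performs a Sinkhorn step on each pair of adjacent layers and refreshes each intermediate distribution by a geometric mean. Its main theorem, Proposition 4 of [1], asserts that

$$d_{\mathcal H}(\mathbf u_k^l,\mathbf u_k^*)=\mathcal O\big(r(\gamma)^l\big),\qquad r(\gamma)=\frac{\gamma^2(\gamma+2)}{2-2\gamma^2-\gamma^3}.\tag{1}$$

The right side tends to zero exactly when $\gamma<(\sqrt5-1)/2\approx0.618$.

The argument in [1] bounds three kinds of error separately and eliminates two of them from coupled inequalities. Its Eqs. 18 and 20 apply the contraction ratio to the error of an intermediate distribution, although no kernel acts on that distribution. This step is invalid, and (1) does not hold in general.

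We instead substitute the geometric mean into the next update before estimating anything. Every remaining error has then passed through a kernel, and a single quantity contracts. **The contributions are as follows.**

1) We give a short proof of global linear convergence of the unchanged algorithm for $\gamma<1/\sqrt2\approx0.707$ (Prop. 1). It uses the classical Birkhoff inequality, as [1] does, and no result of [1].

2) We prove the rate $\gamma/\sqrt2$ on that range (Prop. 2) and show that it is attained (Prop. 4). This determines exactly when (1) is true (Cor. 5).

3) We show by a one-line induction that the same updates, in another order, satisfy (1) for every $\gamma$ (Prop. 3).

## 2 PRELIMINARIES AND RELATED WORK

**Hilbert Metric.** For a real vector let $\|x\|=\max_i x_i-\min_i x_i$, which is a norm on vectors modulo constants. For positive vectors, $d_{\mathcal H}(\mathbf u,\mathbf u')=\|\log\mathbf u-\log\mathbf u'\|$. Let $\lambda(\mathbf S)$ be the least Lipschitz constant of an entrywise positive matrix $\mathbf S$ in this metric. The Birkhoff–Hopf theorem [3, 4] states that

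$$\lambda(\mathbf S)=\frac{\sqrt\eta-1}{\sqrt\eta+1},\qquad \eta=\max_{i,j,m,n}\frac{\mathbf S_{im}\mathbf S_{jn}}{\mathbf S_{jm}\mathbf S_{in}}.\tag{2}$$

In particular, $\lambda(\mathbf S^\top)=\lambda(\mathbf S)<1$. Franklin and Lorenz [5] used this to prove linear convergence for two layers.

**Sequentially Composed Optimal Transport.** The closest earlier work is by Watanabe and Isobe [9], who solve the same entropic problem by a different iteration. They obtain the rate $\gamma$ in general and $\gamma^2$ for three layers (their Theorems 14 and 12). Their iteration keeps the two scalings at each intermediate layer reciprocal. MLOT-Sinkhorn does not, so their theorems do not apply to it. Our estimate for the $\mathbf u$-update is essentially theirs, and the weighted maximum absorbs the extra term in the $\mathbf v$-update. Geometric-mean updates appear earlier in the barycenter algorithm of [2]. We know of no earlier valid convergence proof for the iteration of [1].

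**Local Rates.** Knight [6] identified the local rate of Sinkhorn's algorithm by linearization. Lehmann et al. [7] combine a global Birkhoff estimate with a local spectral one for overrelaxed Sinkhorn, and we follow that plan. Testing a quadratic eigenvalue problem against its eigenvector is a standard device [8]. Weighted maximum norms are also standard, as is the squaring of a Jacobi rate by a consistently ordered Gauss–Seidel sweep [10].

## 3 CONVERGENCE OF MULTI-LAYERED SINKHORN ITERATIONS

### 3.1 The Entropic Problem and the Algorithm

**Formulation.** Fix positive probability vectors $\mathbf a_1,\mathbf a_K$, cost matrices $\mathbf C_1,\dots,\mathbf C_{K-1}$ and $\varepsilon>0$. As in Proposition 4 of [1], the intermediate distributions carry no entropy penalty ($\tau=0$). The problem is

$$\min_{\mathbf P_k\ge0,\ \mathbf a_2,\dots,\mathbf a_{K-1}}\ \sum_{k=1}^{K-1}\big\langle\mathbf P_k,\ \mathbf C_k+\varepsilon(\log\mathbf P_k-1)\big\rangle\quad\text{s.t.}\quad\mathbf P_k\mathbf 1=\mathbf a_k,\ \ \mathbf P_k^\top\mathbf 1=\mathbf a_{k+1}.$$

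Put $\mathbf S_k=e^{-\mathbf C_k/\varepsilon}$ and $\gamma=\max_k\lambda(\mathbf S_k)$. Exponentials, logarithms, quotients and powers of vectors and kernels are entrywise.

The feasible set is compact and contains a positive point. The objective is strictly convex in the couplings, and $t\log t$ has slope $-\infty$ at $0$. The minimizer is therefore unique and positive. Among feasible points it is characterized by the Lagrange conditions

$$\mathbf P_k^*=\operatorname{diag}(\mathbf u_k^*)\,\mathbf S_k\operatorname{diag}(\mathbf v_k^*)\quad(k<K),\qquad \mathbf u_k^*\odot\mathbf v_{k-1}^*=\mathbf 1\quad(1<k<K).\tag{3}$$

**MLOT-Sinkhorn.** Starting from positive vectors, Algorithm 1 and Eq. 9 of [1] iterate

$$\mathbf u_k^{l+1}=\frac{\mathbf a_k^l}{\mathbf S_k\mathbf v_k^l},\qquad \mathbf v_k^{l+1}=\frac{\mathbf a_{k+1}^l}{\mathbf S_k^\top\mathbf u_k^{l+1}},\qquad \mathbf a_k^{l+1}=\big((\mathbf S_{k-1}^\top\mathbf u_{k-1}^{l+1})\odot(\mathbf S_k\mathbf v_k^{l+1})\big)^{1/2}.\tag{4}$$

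The last update applies only for $1<k<K$. The optimum is a fixed point of (4). Indeed, the marginal constraints give the first two equations, and multiplying the two expressions for $\mathbf a_k^*$ and using (3) gives the third.

### 3.2 Global Convergence and the Sharp Rate

We group the errors by the layer whose geometric mean they enter. Set

$$e_k^l=\max\big\{d_{\mathcal H}(\mathbf u_{k-1}^l,\mathbf u_{k-1}^*),\ d_{\mathcal H}(\mathbf v_k^l,\mathbf v_k^*)\big\},\qquad E^l=\max_{1\le k\le K}2^{k/2}e_k^l,$$

omitting the undefined term when $k=1$ or $k=K$.

**Proposition 1 (Global linear convergence).** *If $\gamma<1/\sqrt2$, then from any positive initialization*

$$E^{l+1}\le\sqrt2\,\gamma\,E^l\qquad\text{for all }l\ge1.$$

Appendix A contains the proof. Thus $\mathcal O(|\log\delta|)$ iterations give accuracy $\delta$, which is the conclusion that [1] draws from (1). Once convergence is known, the derivative at the optimum improves the rate by a factor of two.

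**Proposition 2 (Sharp rate).** *If $\gamma<1/\sqrt2$, then from any positive initialization the Hilbert distances of $\mathbf u_k^l,\mathbf v_k^l,\mathbf a_k^l$ to their optimal values are $\mathcal O\big((\gamma/\sqrt2)^l\big)$.*

See Appendix B. Throughout, implied constants may depend on the instance and the initialization.

### 3.3 Reordering the Updates

Consider the sweep that visits $k=1,\dots,K$ in turn and performs the following assignments, always with the latest values:

1. If $1<k<K$, set $\mathbf a_k\leftarrow\big((\mathbf S_{k-1}^\top\mathbf u_{k-1})\odot(\mathbf S_k\mathbf v_k)\big)^{1/2}$.
2. If $k>1$, set $\mathbf v_{k-1}\leftarrow\mathbf a_k/(\mathbf S_{k-1}^\top\mathbf u_{k-1})$.
3. If $k<K$, set $\mathbf u_k\leftarrow\mathbf a_k/(\mathbf S_k\mathbf v_k)$.

These are the assignments of (4), and a sweep costs two matrix-vector products per kernel. They are also the updates of [9] in Gauss–Seidel order.

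**Proposition 3 (Reordered sweep).** *For every $\gamma<1$ and any positive initialization, the Hilbert errors of all $\mathbf u_k,\mathbf v_k$ after $l$ sweeps are $\mathcal O(\gamma^{2l})$.*

See Appendix C. Since $\gamma^2\le|r(\gamma)|$, the reordered algorithm satisfies (1) wherever $r$ is defined. Appendix E treats the companion claim of [1] for $\tau>0$.

## 4 A SYNTHETIC EXAMPLE

**Settings.** Take three layers of two points each, with uniform $\mathbf a_1,\mathbf a_3$. Given $0<\gamma<1/\sqrt2$, put $q=(1-\gamma)/(1+\gamma)$ and

$$\mathbf S_1=\begin{pmatrix}1&q/2\\ q&1/2\end{pmatrix},\qquad \mathbf S_2=\begin{pmatrix}1/2&1/2\\ 1&1\end{pmatrix}.$$

The costs $-\varepsilon\log\mathbf S_k$ are nonnegative, and (2) gives $\lambda(\mathbf S_1)=\gamma$ and $\lambda(\mathbf S_2)=0$. Use the initialization of [1], in which all scalings equal $\mathbf 1$ and $\mathbf a_2$ is uniform.

**Proposition 4 (Lower bound).** *For iteration (4) on this instance, there is $c>0$ such that, for all $l$,*

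$$\max\big\{d_{\mathcal H}(\mathbf u_1^l,\mathbf u_1^*),\ d_{\mathcal H}(\mathbf u_1^{l+1},\mathbf u_1^*)\big\}\ge c\,(\gamma/\sqrt2)^l.$$

For example, at $\gamma=1/3$ the true rate is about $0.236$, while (1) asserts $7/47\approx0.149$.

**Corollary 5 (Exact range of the original theorem).** *Let $\gamma_0\approx0.441$ be the positive root of $\gamma^3+(2+\sqrt2)\gamma^2+2\sqrt2\,\gamma=2$. Suppose $0<\gamma<1$ and $r(\gamma)$ is defined. Then iteration (4) satisfies the bound $\mathcal O(|r(\gamma)|^l)$ on every instance with ratio $\gamma$ if and only if $\gamma\ge\gamma_0$.*

Both statements are proved in Appendix D.

## 5 CONCLUSION AND LIMITATIONS

One weighted maximum proves that MLOT-Sinkhorn converges linearly on a larger range than (1) covers. The stated rate is false for $0<\gamma<\gamma_0$. Our proof of it in the remaining range uses the longer linearization argument as well.

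We do not decide whether the original update order converges globally for $\gamma\ge1/\sqrt2$, where (1) makes no convergence claim. That regime is typical for small $\varepsilon$, and the reordered sweep covers it.

## A PROOF OF GLOBAL LINEAR CONVERGENCE

Write the errors as $x_k=\log(\mathbf u_k/\mathbf u_k^*)$, $y_k=\log(\mathbf v_k/\mathbf v_k^*)$ and $h_k=\log(\mathbf a_k/\mathbf a_k^*)$, so that $h_1=h_K=0$. Define

$$F_k(x)=\log\frac{\mathbf S_k^\top(\mathbf u_k^*\odot e^x)}{\mathbf S_k^\top\mathbf u_k^*},\qquad G_k(y)=\log\frac{\mathbf S_k(\mathbf v_k^*\odot e^y)}{\mathbf S_k\mathbf v_k^*}.$$

By (2), $\|F_k(x)\|\le\gamma\|x\|$ and $\|G_k(y)\|\le\gamma\|y\|$. With a prime for the next iterate, (4) reads

$$x_k'=h_k-G_k(y_k),\qquad y_k'=h_{k+1}-F_k(x_k'),\qquad 2h_k'=F_{k-1}(x_{k-1}')+G_k(y_k').\tag{5}$$

**Proof of Proposition 1.** For $l\ge1$, the last equation also holds without primes. Hence $\|h_k\|\le\gamma e_k$, and substitution into the first equation gives

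$$x_k'=\tfrac12\big(F_{k-1}(x_{k-1})-G_k(y_k)\big)\quad(1<k<K),\qquad x_1'=-G_1(y_1).$$

Therefore

$$\|x_k'\|\le\gamma e_k,\qquad \|y_k'\|\le\|h_{k+1}\|+\gamma\|x_k'\|\le\gamma e_{k+1}+\gamma^2e_k.$$

Since $e_k\le2^{-k/2}E$ and $e_k'=\max\{\|x_{k-1}'\|,\|y_k'\|\}$, we obtain

$$E'\le\max\big\{\sqrt2\,\gamma,\ \gamma/\sqrt2+\gamma^2\big\}\,E=\sqrt2\,\gamma\,E.\qquad\blacksquare$$

## B PROOF OF THE SHARP RATE

If $\gamma=0$, Prop. 1 shows that the errors vanish for $l\ge2$. Assume $0<\gamma<1/\sqrt2$ and put $\kappa=\gamma/\sqrt2$, so that $\gamma^2<\kappa$.

**Linearization.** Modulo constants, (5) is a smooth map of $\xi=(y,h)$ that fixes $0$. Its derivative $L$ at $0$ is obtained by replacing $F_k$ and $G_k$ with

$$A_k=\operatorname{diag}(\mathbf a_{k+1}^*)^{-1}\mathbf P_k^{*\top},\qquad A_k^\dagger=\operatorname{diag}(\mathbf a_k^*)^{-1}\mathbf P_k^*.$$

Give layer $k$ the inner product weighted by $\mathbf a_k^*$, and represent vectors modulo constants by vectors of weighted mean zero. Write $|\cdot|$ for the resulting Euclidean norm, also on direct sums of layers.

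The maps $A_k$ and $A_k^\dagger$ are adjoint and preserve means. Differentiating the bounds on $F_k,G_k$ at $0$ shows that both maps contract $\|\cdot\|$ by $\gamma$. On mean-zero vectors, the eigenvalues of $A_k^\dagger A_k$ and $A_kA_k^\dagger$ therefore lie in $[0,\gamma^2]$.

**Real eigenvalues.** Let $(y,h)$ be a real eigenvector of $L$ with real eigenvalue $z\ne0$. Put $x_k=h_k-A_k^\dagger y_k$. Then

$$zy_k=h_{k+1}-A_kx_k\quad(k<K),\qquad 2zh_k=A_{k-1}x_{k-1}+zA_k^\dagger y_k\quad(1<k<K).$$

The first equation shows that $(x,h)\ne0$. Apply $A_k^\dagger$ to it, and substitute $A_k^\dagger y_k=h_k-x_k$ in both equations:

$$A_k^\dagger h_{k+1}-zh_k=(A_k^\dagger A_k-z)x_k,\qquad zh_k=A_{k-1}x_{k-1}-zx_k.$$

Pair the second identity with $h_k$ and sum over $1<k<K$. Using $h_1=h_K=0$ and then the first identity gives

$$z|h|^2=\sum_{k<K}\langle x_k,\ A_k^\dagger h_{k+1}-zh_k\rangle=\sum_{k<K}|A_kx_k|^2-z|x|^2.$$

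Thus $0\le z(|h|^2+|x|^2)\le\gamma^2|x|^2$, and so $0\le z\le\gamma^2<\kappa$.

**Non-real eigenvalues.** Define $(Ny)_k=A_kA_k^\dagger y_k$ and $(Bh)_k=h_{k+1}-A_kh_k$. The adjoint of $B$ is $(B^\dagger y)_k=y_{k-1}-A_k^\dagger y_k$ for $1<k<K$. Eliminating $x'$ from the linearization of (5) gives

$$y'=Ny+Bh,\qquad 2h'=h-B^\dagger y'.$$

Eliminating $h$ as well, every orbit of $L$ satisfies

$$2y''-Ty'+Ny=0,\qquad T=I+2N-BB^\dagger=T^\dagger.\tag{6}$$

Let $\xi=(y,h)$ be a complex eigenvector with non-real eigenvalue $z$. If $y=0$, then $(2z-1)h=0$ and $\xi=0$, so we may normalize $|y|=1$. Pairing (6) with $y$ gives

$$2z^2-\langle Ty,y\rangle z+\langle Ny,y\rangle=0.$$

The coefficients are real, so the roots are $z$ and $\bar z$. Hence $|z|^2=\langle Ny,y\rangle/2\le\kappa^2$.

Suppose $|z|=\kappa$. Then $Ny=\gamma^2y$, and (6) gives $Ty=ty$ with $t$ real. A nontrivial Jordan block at $z$ would give, for some such eigenvector $\xi$, an orbit $z^l(\tilde\xi+l\xi)$. Pairing (6) along this orbit with $y$ shows that a sequence $z^l(c+l)$ solves $2s''-ts'+\gamma^2s=0$. This is impossible, because $z$ is a simple characteristic root.

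**Return to the nonlinear iteration.** All eigenvalues of $L$ have modulus at most $\kappa$, and those of modulus $\kappa$ have only trivial Jordan blocks. Rescaling a Jordan basis gives a norm $|\cdot|_L$ in which $L$ has operator norm at most $\kappa$.

By Prop. 1, $\sum_l|\xi^l|_L<\infty$. Taylor's theorem gives, for large $l$,

$$|\xi^{l+1}|_L\le\kappa\,|\xi^l|_L\,\big(1+C|\xi^l|_L\big).$$

The product of the last factors converges, so $\xi^l=\mathcal O(\kappa^l)$. The first equation of (5) gives the same bound for $x^l$. ∎

## C PROOF FOR THE REORDERED SWEEP

Let $\delta_k^l=\max\{\|x_k^l\|,\|y_{k-1}^l\|\}$ after $l$ sweeps, omitting undefined terms, and put $\delta_0^l=\delta_{K+1}^l=0$. A visit to an intermediate layer sets

$$x_k=-y_{k-1}=\tfrac12\big(F_{k-1}(x_{k-1})-G_k(y_k)\big).$$

The visits to the end layers set $x_1=-G_1(y_1)$ and $y_{K-1}=-F_{K-1}(x_{K-1})$. In every case

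$$\delta_k^{l+1}\le\gamma\max\{\delta_{k-1}^{l+1},\ \delta_{k+1}^l\}.$$

If $\gamma=0$, one sweep suffices. Otherwise choose $C$ with $\delta_k^0\le C\gamma^k$ for all $k$. Induction in the order of the visits gives $\delta_k^l\le C\gamma^{2l+k}$. ∎

## D PROOF OF THE LOWER BOUND AND THE EXACT RANGE

**Proof of Proposition 4.** The scalings

$$\mathbf u_1^*=\frac{\mathbf 1}{2+2q},\qquad \mathbf v_1^*=(1,2),\qquad \mathbf u_2^*=(1,\tfrac12),\qquad \mathbf v_2^*=\frac{\mathbf 1}{2}$$

give uniform marginals and satisfy (3), so they are optimal. Write $[\mathbf w]=\log(w_1/w_2)$, and put

$$s^l=[\mathbf u_1^l],\qquad t^l=[\mathbf v_1^l]+\log2,\qquad \varphi(s)=\log\frac{e^s+q}{qe^s+1}.$$

Then $d_{\mathcal H}(\mathbf u_1^l,\mathbf u_1^*)=|s^l|$. The function $\varphi$ is smooth, odd and strictly increasing, with $\varphi'(0)=\gamma$. Direct computation gives

$$[\mathbf S_1\mathbf v_1^l]=\varphi(t^l),\qquad[\mathbf S_1^\top\mathbf u_1^l]=\varphi(s^l)+\log2,\qquad[\mathbf S_2\mathbf v_2^l]=-\log2.$$

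Thus $[\mathbf a_2^l]=\varphi(s^l)/2$, including at $l=0$. Iteration (4) becomes $s^{l+1}=-\varphi(t^l)$ and $t^{l+1}=\varphi(s^l)/2-\varphi(s^{l+1})$. Consequently,

$$s^{l+2}=\varphi\big(\varphi(s^{l+1})-\tfrac12\varphi(s^l)\big),\qquad s^0=0,\quad s^1=-\varphi(\log2)\ne0.$$

Let $\zeta^l=(s^l,s^{l+1})$. If $\zeta^{l+1}=0$, the recurrence forces $\zeta^l=0$. Hence $\zeta^l$ never vanishes.

The linearized recurrence has characteristic polynomial $z^2-\gamma^2z+\gamma^2/2$, whose roots are non-real and have modulus $\kappa=\gamma/\sqrt2$. In suitable real coordinates it is $\kappa$ times a rotation. By Prop. 1, $\sum_l|\zeta^l|<\infty$. In those coordinates, Taylor's theorem gives, for large $l$,

$$|\zeta^{l+1}|\ge\kappa|\zeta^l|\big(1-C|\zeta^l|\big).$$

A tail product of the last factors is positive, so $|\zeta^l|\ge c\kappa^l$. ∎

*Remark.* Appendix D.3 of [1] writes the $\mathbf v$-update with $\mathbf u^l$ in place of $\mathbf u^{l+1}$. That change gives $s^{l+2}=\varphi(\varphi(s^l)/2)$. The odd terms are nonzero and tend to zero with $s^{l+2}/s^l\to\gamma^2/2$, so (1) fails for that variant too.

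**Proof of Corollary 5.** On $0<\gamma<(\sqrt5-1)/2$, the function $r(\gamma)/\gamma$ is strictly increasing and equals $1/\sqrt2$ at $\gamma_0$. On this interval, Prop. 2 proves the bound for $\gamma\ge\gamma_0$, and Prop. 4 refutes it for $\gamma<\gamma_0$.

For $\gamma\ge(\sqrt5-1)/2$ we have $|r(\gamma)|\ge1$, so it suffices to show that the errors stay bounded. For a positive matrix $\mathbf S$ and a positive vector $\mathbf w$, we have $(\mathbf S\mathbf w)_i/(\mathbf S\mathbf w)_j\le\max_m\mathbf S_{im}/\mathbf S_{jm}$. Hence $\|F_k(\cdot)\|$ and $\|G_k(\cdot)\|$ are bounded functions, and (5) bounds all the errors. ∎

## E THE CASE $\tau>0$

Add $\tau\sum_{1<k<K}\langle\mathbf a_k,\log\mathbf a_k-1\rangle$ to the objective and put $\theta=\varepsilon/\tau$. The second Lagrange condition in (3) becomes $\mathbf a_k^*=(\mathbf u_k^*\odot\mathbf v_{k-1}^*)^{-\theta}$, and [1] uses this formula as its update. The last equation of (5) is then $h_k'=-\theta(x_k'+y_{k-1}')$.

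Suppose $2\theta+\gamma<1$, and let $D=\max_k\max\{\|x_k\|,\|y_k\|\}$. For $l\ge1$,

$$\|x_k'\|\le(2\theta+\gamma)D,\qquad\|y_k'\|\le2\theta D+\gamma\|x_k'\|\le(2\theta+\gamma)D.$$

The iteration therefore converges globally with rate $2\theta+\gamma$.

The rate claimed in Appendix D.3 of [1] vanishes at $\gamma=0$, and this is also incorrect. Take $K=3$, $\mathbf S_1=\mathbf 1\mathbf w^\top$ with $\mathbf w$ positive and nonconstant, and $\mathbf S_2=\mathbf 1\mathbf 1^\top$. Then $\gamma=0$ and $(\mathbf a_2^*)^{2+1/\theta}\propto\mathbf w$, so the uniform initialization has $\|h_2^0\|>0$. Modulo constants, $x_2'=y_1'=h_2$ and $h_2'=-2\theta h_2$. Hence $\|x_2^{l+1}\|=(2\theta)^l\|h_2^0\|$, which attains our rate and diverges when $\theta>1/2$.
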